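# How Private Is the Broadcast Model? A Fourth-Root Law for Distributionally Robust Federated ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated learning the server sees every client's noisy update, whereas a competing client sees only the global model. When \(G\) clients keep no state, averaging divides the Gaussian privacy parameter by \(\sqrt G\). We ask what averaging achieves for the ADMM algorithms used in Wasserstein-robust federated classification, whose clients retain hidden dual variables. For exact client updates with sensitivity \(\Delta\) and noise level \(\sigma\), the worst-case privacy parameter of \(T\) broadcasts over convex objectives is

\[
(1+o(1))\,\frac{\Delta}{\sigma}\sqrt{\log\cosh\frac{T}{\sqrt{G-1}}}\qquad\text{as }\min\{T,G\}\to\infty .
\]

Over long horizons the gain is therefore \(G^{1/4}\). The robust Crammer–Singer objective attains this rate from the zero initialization. For the linearized algorithm of Hernandez, Ibrahim and Gebraeel, there is essentially no gain in the worst case. From a suitable public starting point, its final model alone can leak the budget of all but one round, for any number of clients. This includes the budget of a variable that is never transmitted.

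## 1 Introduction

An equipment manufacturer that trains a fault classifier across customer sites returns the model to all of them. Those customers may be competitors. A site can bind the manufacturer by contract, or hide its messages through secure aggregation, but it cannot keep its rivals from reading the global model. It therefore needs to know how much that model reveals.

Hernandez, Ibrahim and Gebraeel (2026), henceforth HIG, train such a classifier with the Alternating Direction Method of Multipliers (ADMM) and the Wasserstein-robust Crammer–Singer objective of Ibrahim et al. (2024). Following Huang et al. (2020), they linearize the client problem to control its sensitivity. They perturb both the local model and a Wasserstein multiplier that stays on the client. Their guarantee holds against the server and does not depend on the number \(G\) of clients.

One expects a better guarantee for the global model, which averages \(G\) independent perturbations. For stateless clients, distributed noise generation gains a factor \(\sqrt G\) (Dwork et al., 2006). Noble et al. (2022) and Heikkilä (2025) state such gains for methods with local steps. Closest to our setting, Cyffers et al. (2023) analyze a noisy federated ADMM against a third party by crediting aggregation in each round and composing. Chan et al. (2023) study a different effect in ADMM, amplification by iteration.

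The difficulty is that ADMM clients remember their noise. A round-by-round calculation conditions on their dual variables, whereas an observer of the averages does not know those variables and can learn about them later. Our lower bounds show that crediting aggregation round by round is invalid for the iterations considered here. We know of no earlier matching bounds for the privacy of ADMM broadcasts.

Our upper bound uses the idea of paying gradually for a shift between two runs, which comes from amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022; Bok et al., 2024). Here the shift is stored in the dual variables and spread across clients. Its square-root growth parallels the instability of nonsmooth gradient descent (Bassily et al., 2020). Annamalai (2024) encoded a trajectory in a final iterate using a specially designed nonconvex loss, and Fowl et al. (2022) used ladders of thresholds in a maliciously modified network. Our last result uses both ideas, with a fixed convex loss and admissible training records.

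**Contributions.**

1. We bound the sensitivity of the exact robust client update, so that linearization is not needed for privacy.
2. We prove the \(\log\cosh\) guarantee for exact ADMM with arbitrary convex objectives, unequal weights and colluding clients.
3. We show that its leading constant is optimal, and that the robust objective attains it up to a constant factor.
4. We show that the accountant of HIG is essentially tight even for the final model. Without noise on the untransmitted multiplier, that model can identify a record almost perfectly.

Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds for exact updates, Section 5 treats linearized updates, and Section 6 concludes. All proofs are in Appendix A.

## 2 Problem Setup and Preliminaries

### 2.1 The Robust Objective

Each client holds \(n\) records \((x_i,y_i)\in\mathbb R^P\times[K]\) with \(\|x_i\|_2\le1\). For a model \(M\in\mathbb R^{K\times P}\) with rows \(M_k\), put

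\[
\ell(M;x,y)=\max_k\{\langle M_k-M_y,x\rangle+\mathbf 1_{k\ne y}\},\qquad
\phi(M)=\max_{j,k}\|M_j-M_k\|_* .
\]

Write \(\ell_i=\ell(M;x_i,y_i)\) and \(\bar\ell_i=\max_{y\ne y_i}\ell(M;x_i,y)\). With transport cost \(\|x-x'\|+\kappa\mathbf 1_{y\ne y'}\) and Wasserstein radius \(r\), the robust risk of client \(g\) is the convex function (HIG, Proposition 1)

\[
F_g(M)=\min_{\lambda\ge\phi(M)}L_g(M,\lambda),\qquad
L_g(M,\lambda)=r\lambda+\frac1n\sum_{i=1}^n\max\{\ell_i,\bar\ell_i-\kappa\lambda\}.
\tag{1}
\]

Apart from the transport norm and its dual \(\|\cdot\|_*\), all norms are Euclidean or Frobenius.

When \(K=2\), we set \(w=M_1-M_2\) and represent a record by its signed feature vector \(z=\pm x\). Then \(\ell_i=(1-\langle z_i,w\rangle)_+\) and \(\bar\ell_i=(1+\langle z_i,w\rangle)_+\).

### 2.2 Two Private ADMM Algorithms

Let the weights \(\alpha_g>0\) sum to one. In round \(t\), client \(g\) sends \(\widetilde M_g^t\). The broadcast and the scaled dual variables are

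\[
M^t=\sum_g\alpha_g(\widetilde M_g^t+u_g^{t-1}),\qquad
u_g^t=u_g^{t-1}+\widetilde M_g^t-M^t .
\tag{2}
\]

**Algorithm E (exact updates).** This is Algorithm 1 of HIG with output perturbation, in the manner of Zhang and Zhu (2017):

\[
\widetilde M_g^t=\operatorname{prox}_{F_g/\rho}(M^{t-1}-u_g^{t-1})+\xi_g^t,\qquad \xi_g^t\sim\mathcal N(0,\sigma_g^2I).
\]

**Algorithm L (linearized updates).** This is Algorithm 2 of HIG. Put \(h=(\rho+1/\eta)^{-1}\). Let \((\partial_M,\partial_\lambda)\) be a subgradient, at \((\widetilde M_g^{t-1},\widetilde\lambda_g^{t-1})\), of

\[
L_g(M,\lambda)+\frac1{2\gamma}\bigl(\tau_g^{t-1}+\gamma(\phi(M)-\lambda)\bigr)_+^2 .
\]

The client computes

\[
\begin{aligned}
\widetilde M_g^t&=h\bigl(\widetilde M_g^{t-1}/\eta+\rho(M^{t-1}-u_g^{t-1})-\partial_M\bigr)+\xi_g^t,\\
\widetilde\lambda_g^t&=\widetilde\lambda_g^{t-1}-\nu\partial_\lambda+\zeta_g^t,\qquad
\tau_g^t=\bigl(\tau_g^{t-1}+\gamma(\phi(\widetilde M_g^t)-\widetilde\lambda_g^t)\bigr)_+ .
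\end{aligned}
\]

The Gaussian noises have standard deviations \(2\sqrt2h/(ns_M)\) and \(\kappa\nu/(ns_\lambda)\). In terms of the per-round budgets of HIG, \(s_M=\epsilon_M/\sqrt{2\log(1.25/\delta)}\), and likewise for \(s_\lambda\).

### 2.3 Gaussian Differential Privacy

Two inputs are adjacent if they differ in one record. Let \(\Phi\) be the standard normal distribution function. A view of the protocol is \(\mu\)-GDP if its laws \(\mathbb P,\mathbb P'\) under adjacent inputs satisfy

\[
\Phi^{-1}(\mathbb P(A))\le\Phi^{-1}(\mathbb P'(A))+\mu\quad\text{for every event }A.
\]

The least such \(\mu\) is the view's *privacy parameter*. No test based on a \(\mu\)-GDP view has both error probabilities below \(\Phi(-\mu/2)\).

We use three facts from Dong et al. (2022). Shifting a standard Gaussian vector by a vector of norm at most \(\mu\) is \(\mu\)-GDP. Post-processing preserves GDP. An adaptive composition of \(\mu_t\)-GDP steps is \((\sum_t\mu_t^2)^{1/2}\)-GDP.

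## 3 Privacy Guarantees for Exact Updates

The function (1) is not an average of per-record losses, because all records share the minimizing \(\lambda\). We first show that one record still has a small effect on its slope.

**Lemma 1 (Sensitivity of the robust risk).** *Let \(c_0\) be the Euclidean radius of the unit ball of the transport norm. If \(F,F'\) are the robust risks of adjacent datasets, then \(F'-F\) is \(\rho\Delta\)-Lipschitz, where*

\[
\Delta=\frac{\sqrt2\,(2+\max\{2,\kappa c_0\})}{\rho n}.
\]

*Proof.* See Appendix A.1. ∎

The next lemma tracks a discrepancy \(d\) between two dual variables through one update.

**Lemma 2 (One-round discrepancy).** *Let \(F,F'\) be finite convex functions whose difference is \(\rho\Delta\)-Lipschitz. For any \(Y\) and \(d\), put \(o=d+\operatorname{prox}_{F'/\rho}(Y-d)-\operatorname{prox}_{F/\rho}(Y)\). Then*

\[
\|o\|^2\le\|d\|^2+\Delta^2,\qquad \|o-d/2\|\le\|d\|/2+\Delta .
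\]

*Proof.* See Appendix A.2. ∎

Taking \(d=0\) shows that the exact update has sensitivity at most \(\Delta\). Composition then gives client 1 the guarantee \(\mu_0=\sqrt T\Delta/\sigma_1\) against the server. We now improve this for observers of the broadcasts.

**Theorem 1 (Privacy of the broadcasts).** *Run Algorithm E with finite convex objectives and any fixed initialization. Consider two inputs that differ only in client 1's objective, by a \(\rho\Delta\)-Lipschitz function. Let \(\mathcal H\) be a nonempty set of other clients, and put*

\[
m=\sum_{g\in\mathcal H}\frac{\alpha_g^2\sigma_g^2}{\alpha_1^2\sigma_1^2}.
\]

*The broadcasts \(M^1,\dots,M^T\), together with the data and noise of all clients outside \(\mathcal H\cup\{1\}\), are \(\mu\)-GDP for*

\[
\mu=\frac{\Delta}{\sigma_1}\left(\sqrt{\log\cosh\frac T{\sqrt m}}+\sqrt{\frac Tm}\right).
\tag{3}
\]

*Proof.* See Appendix A.4. ∎

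With equal weights, equal noise levels and no collusion, \(m=G-1\). The second term of (3) is negligible relative to the first as \(\min\{T,m\}\to\infty\). Since \(\log\cosh x\le\min\{x,x^2/2\}\),

\[
\frac{\mu}{\mu_0}\le\min\left\{m^{-1/4},\sqrt{\frac{T}{2m}}\right\}+m^{-1/2}.
\]

By Lemma 1, this applies to (1) for every number of classes, transport norm, radius and label cost. Smoothness of the protected client's objective restores the usual rate.

**Proposition 1 (Smooth objectives).** *If both objectives of client 1 in Theorem 1 have \(\beta\)-Lipschitz gradients, the conclusion also holds with \(\mu=\mu_0\bigl(2+\sqrt{\beta/(2\rho)}\bigr)/\sqrt m\).*

*Proof.* See Appendix A.4. ∎

## 4 Tightness of the Guarantee

The kinks that label flipping creates in (1) are enough to force the fourth root.

**Theorem 2 (Matching lower bound).** *Let \(K=2\), \(P\ge3\) and \(0<2r<\kappa<2/\sqrt P\), with the \(\ell_\infty\) transport norm. Let \(G,T\ge2\) and \(m=G-1\). Run Algorithm E on (1) from \(M^0=u_g^0=0\), with equal weights and \(\sigma_g=\sigma=\sigma_0/n\) for a fixed \(\sigma_0>0\). Put*

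\[
p_0=\sqrt{1-\kappa^2P/4},\qquad \Delta_*=\frac{\sqrt2\,p_0}{\rho n}.
\]

*The privacy parameter \(\mu^{(n)}\) of the broadcasts satisfies*

\[
\liminf_{n\to\infty}\mu^{(n)}\ge
\left(1-C\Bigl(\frac{\log T}T+\frac1{\sqrt m}\Bigr)\right)\frac{\Delta_*}{\sigma}\sqrt{\log\cosh\frac T{\sqrt m}},
\]

*where \(C\) is absolute. The same lower bound holds over convex inputs that differ only at client 1, by a \(\rho\Delta_*\)-Lipschitz function.*

*Proof.* See Appendix A.5. ∎

The last assertion shows that the leading constant in (3) is optimal, whatever the relative growth of \(T\) and \(G\). For the robust objective, Lemma 1 gives \(\Delta_*=p_0\Delta/4\). Hence, for fixed \(\kappa,P\) and large \(T,G\), its worst-case ratio \(\mu/\mu_0\) is

\[
\Theta\bigl(\min\{G^{-1/4},\sqrt{T/G}\}\bigr).
\]

The values \(r=0.1\), \(\kappa=0.5\), \(P=13\) of HIG's pump experiment lie in the stated range.

In the construction, client 1's model is held on a line that tilts slightly back and forth. The differing record pushes along the line in step with the tilt. These pushes accumulate in the dual variable, which influences every later broadcast.

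## 5 Linearized Updates

The sensitivity bounds of HIG show that all messages and all multipliers of Algorithm L are jointly \(\sqrt{T(s_M^2+s_\lambda^2)}\)-GDP. Their Theorem 2 is the moments-accountant form of this bound. We show that hiding everything except \(M^T\) need not help.

**Theorem 3 (No amplification).** *Let \(K=2\), \(P=1\), \(0<2r<\kappa<2\) and \(T\ge2\), with transport norm \(|\cdot|\) and any number \(G\) of equally weighted clients. Start Algorithm L with \(u_g^0=\tau_g^0=0\), and with all models and multipliers at a public point \((w^0,\lambda^0)\) satisfying*

\[
w^0<\lambda^0<1/r,\qquad 2<\kappa\lambda^0<1+w^0 .
\tag{4}
\]

*Fix \(\delta_0>0\), and let \(\Gamma\) bound \(T,\ 1/\delta_0,\ h^{\pm1},\ \nu^{\pm1},\ 1/s_M\) and \(1/s_\lambda\). In each case below, for every \(n\ge n_0\), there are adjacent datasets and a test using only \(M^T\) whose two error probabilities are at most \(\Phi(-\mu/2)+\delta_0\).*

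*(a) \(\mu^2=(T-1)(\chi^2s_M^2+s_\lambda^2)\), where \(\chi=(1+1/w^0)/2\), and \(n_0=n_0(G,\Gamma)\) is finite.*

*(b) \(\mu^2=(T-1)s_\lambda^2\) and \(n_0=C\sqrt G\,\Gamma^C\). The noiseless case \(s_\lambda=\infty\) is allowed.*

*Here \(n_0\) and \(C\) may also depend on \(r,\kappa,w^0,\lambda^0\).*

*Proof.* See Appendix A.6. ∎

Points satisfying (4) exist arbitrarily close to \((1,2/\kappa)\), where \(\chi\to1\). Thus no accountant valid for all sample sizes and public initializations can save more than one round of the Gaussian budget. The step sizes prescribed by HIG converge to positive limits as \(n\to\infty\), so they are covered.

Part (b) has a simple explanation. No consensus term acts on \(\widetilde\lambda_g\), so it can sum a record's influence over the whole run. Records near the label-flipping threshold then copy this sum into the last model update. In particular, the noise on the local multiplier cannot be omitted.

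## 6 Conclusion

In the worst case, averaging improves the privacy parameter by \(\sqrt G\) for stateless clients, by \(G^{1/4}\) for long runs of exact ADMM, and essentially not at all for linearized robust ADMM. The form of the client update therefore determines how well a site is protected from its competitors.

Our lower bounds use constructed two-class datasets and do not measure leakage on typical data. Theorem 3 uses a nonzero starting point, and the sample size in its part (a) is enormous. It remains open whether part (a) holds from the zero initialization with polynomially many records, and whether the final model of Algorithm E is substantially more private than its broadcast history.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put \(b_i=\bar\ell_i-\ell_i\), \(k=rn/\kappa\) and \(N(s)=\#\{i:b_i>s\}\). Since \(N\) is nonincreasing, minimizing over \(\lambda\) in (1) gives

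\[
nF=\sum_i\ell_i+rn\phi+\int_{\kappa\phi}^\infty\min\{k,N(s)\}\,ds .
\]

Let \(N_-\) count only the \(n-1\) common records, and index the remaining record by \(0\). For \(U\) uniform on \((0,1)\),

\[
\min\{k,N_-+1\}-\min\{k,N_-\}=\mathbb P(N_-\le k-U).
\]

Consequently \(nF\) is a function of the common records plus

\[
\mathbb E_U\max\{\ell_0,\bar\ell_0-\theta_U\},\qquad
\theta_U=\inf\{s\ge\kappa\phi:N_-(s)\le k-U\}.
\]

For fixed \(U\), the function \(\theta_U\) is identically \(+\infty\), or equals \(\kappa\phi\), or is the maximum of \(\kappa\phi\) and a fixed order statistic of the common \(b_i\). The losses \(\ell_i,\bar\ell_i\) are \(\sqrt2\)-Lipschitz, and \(\phi\) is \(\sqrt2c_0\)-Lipschitz. So a finite \(\theta_U\) is \(B\)-Lipschitz with \(B=\sqrt2\max\{2,\kappa c_0\}\).

Adding the common function \(\theta_U/2\) turns the integrand into \(\max\{\ell_0+\theta_U/2,\bar\ell_0-\theta_U/2\}\), which is \((\sqrt2+B/2)\)-Lipschitz. The difference between two choices of record \(0\) is therefore \((2\sqrt2+B)\)-Lipschitz. This also holds when \(\theta_U=+\infty\). Averaging over \(U\) proves the lemma. ∎

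### A.2 Proof of Lemma 2

Let \(M=\operatorname{prox}_{F/\rho}(Y)\), \(M'=\operatorname{prox}_{F'/\rho}(Y-d)\) and \(j=M'-M=o-d\). Optimality gives

\[
F(M')\ge F(M)+\rho\langle Y-M,j\rangle,\qquad
F'(M)\ge F'(M')-\rho\langle Y-d-M',j\rangle .
\]

Adding these and using the Lipschitz assumption yields \(\langle o,j\rangle\le\Delta\|j\|\). Hence

\[
\|o\|^2-\|d\|^2=2\langle o,j\rangle-\|j\|^2\le\Delta^2 .
\]

With \(R=\|o-d/2\|\), we also have \(R^2-\|d\|^2/4=\langle o,j\rangle\le\Delta(R+\|d\|/2)\). This gives the second inequality. ∎

### A.3 Two Auxiliary Functions

Put \(\Lambda=\log\cosh(T/\sqrt m)\) and \(H=\min\{T,\sqrt m\}\). On \([0,T]\), define

\[
a(t)=\frac1{\sqrt m}\tanh\frac{T-t}{\sqrt m},\qquad
v(t)=\sqrt m\,\frac{\sinh(t/\sqrt m)\cosh((T-t)/\sqrt m)}{\cosh(T/\sqrt m)} .
\]

These are the classical Riccati functions for Brownian motion observed in white noise. Differentiation gives

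\[
a'=a^2-\frac1m,\qquad
v'=1-2av=\frac{\cosh((T-2t)/\sqrt m)}{\cosh(T/\sqrt m)}\in(0,1].
\]

Thus \((av)'=a-a^2v-v/m\). Since \(v(0)=a(T)=0\),

\[
\int_0^T\Bigl(a^2v+\frac vm\Bigr)=\int_0^Ta=\Lambda .
\tag{5}
\]

We also have

\[
a\le\frac Hm\le\frac1H,\qquad v(t)\ge\frac{\min\{t,H\}}3,\qquad \Lambda\ge\frac{TH}{3m}.
\tag{6}
\]

The second bound follows by integrating \(v'\ge1-2v/H\). The third follows from \(\log\cosh x\ge\min\{x,x^2\}/3\).

### A.4 Proofs of Theorem 1 and Proposition 1

Run the algorithm on the first input with noise \(\xi\). We construct shifts \(s_g^t\), depending only on earlier noise, so that the second input with noise \(\xi+s\) gives the same view. Primes refer to this second run.

For \(g\in\mathcal H\), let \(c_g=\alpha_g\sigma_g^2/(m\alpha_1\sigma_1^2)\). Then

\[
\sum_{g\in\mathcal H}\alpha_gc_g=\alpha_1,\qquad
\sum_{g\in\mathcal H}\frac{c_g^2}{\sigma_g^2}=\frac1{m\sigma_1^2}.
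\]

We maintain equal broadcasts and dual discrepancies \(d_g^t=u_g'^{\,t}-u_g^t\) of the form

\[
d_1^t=d^t,\qquad d_g^t=-c_gd^t\quad(g\in\mathcal H),\qquad d_g^t=0\quad\text{otherwise},
\]

with \(\|d^t\|\le\Delta\sqrt{v(t)}\). This holds at time \(0\) with \(d^0=0\).

Suppose it holds at time \(t-1\). Let \(o_g^t\) be the difference between the two runs in the quantity "unperturbed local model plus previous dual variable". Let \(d^t\) be the projection of \(o_1^t\) onto the centered ball of radius \(\Delta\sqrt{v(t)}\), and set \(s_g^t=d_g^t-o_g^t\). Since \(\sum_g\alpha_gd_g^t=0\), equation (2) gives equal broadcasts and the required discrepancies. Clients outside \(\mathcal H\cup\{1\}\) need no shift.

By Lemma 2 and \(0<v'\le1\),

\[
\frac{\|s_1^t\|}{\Delta}\le\sqrt{1+v(t-1)}-\sqrt{v(t)}
\le\frac{\int_{t-1}^t2av}{2\sqrt{v(t)}}\le\int_{t-1}^ta\sqrt v .
\]

The ball with center \(d^{t-1}/2\) and radius \(\|d^{t-1}\|/2+\Delta\) contains \(0\) and \(o_1^t\), so it contains \(d^t\). For \(g\in\mathcal H\), Lemma 2 with \(\Delta=0\) puts \(-o_g^t/c_g\) in the concentric ball of radius \(\|d^{t-1}\|/2\). Therefore

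\[
\|s_g^t\|\le c_g(\|d^{t-1}\|+\Delta).
\tag{7}
\]

It follows that

\[
\sum_g\frac{\|s_g^t\|^2}{\sigma_g^2}\le\mu_t^2:=
\frac{\Delta^2}{\sigma_1^2}\left(\int_{t-1}^ta^2v+\frac{(\sqrt{v(t-1)}+1)^2}{m}\right).
\]

Earlier values of \(\xi\) can be recovered recursively from earlier values of \(\xi+s\). Thus \(\xi+s\) is an adaptively shifted Gaussian sequence, and composition bounds the privacy parameter between \(\xi+s\) and \(\xi\) by \((\sum_t\mu_t^2)^{1/2}\). Running the algorithm on the second input maps these two noise laws to the two laws of the view. Finally, Minkowski's inequality, the monotonicity of \(v\) and (5) give

\[
\Bigl(\sum_t\mu_t^2\Bigr)^{1/2}\le\frac\Delta{\sigma_1}\bigl(\sqrt\Lambda+\sqrt{T/m}\bigr).
\]

This proves Theorem 1.

For Proposition 1, take \(d^t=o_1^t\), so that \(s_1^t=0\). In the notation of Appendix A.2, \(o=e-b\), where \(\|e\|\le\Delta\) and \(b=(\nabla F(M')-\nabla F(M))/\rho\). Cocoercivity gives \(\langle b,j\rangle\ge(\rho/\beta)\|b\|^2\), and hence

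\[
\|o\|^2\le\|d\|^2+\Delta^2-\frac{2\rho}\beta\|b\|^2 .
\]

So either \(\|o\|\le\|d\|\) or \(\|o\|\le\Delta(1+\sqrt{\beta/(2\rho)})\). By induction, the latter quantity bounds every \(\|d^t\|\). Apply (7) and compose as before. ∎

### A.5 Proof of Theorem 2

**Step 1: A normal form near the origin.** Let \(\mathbf 1\) be the all-ones vector. Give a client \(k\) *probe* records \(z_j=\frac\kappa2\mathbf 1+p_j\), and \(n-k\) copies of

\[
\bar z=\frac{(rn-k\kappa/2)\mathbf 1+f}{n-k},
\]

where \(k\) is fixed and \(\|f\|=o(n)\). Then \(\bar z\to r\mathbf 1\). For large \(n\), the vector \(\bar z\) has norm below \(1\) and coordinates below \(\kappa/2\).

Suppose that \(w\) has positive coordinates and \(\|w\|_2<1\). Only probes can satisfy \(2\langle z,w\rangle>\kappa\|w\|_1\), and \(k\le rn/\kappa\) for large \(n\). Hence \(\lambda=\|w\|_1\) is optimal in (1). Each probe contributes \(1-\frac\kappa2\langle\mathbf 1,w\rangle+|\langle p_j,w\rangle|\), so

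\[
nF(w)=n-\langle f,w\rangle+\sum_j|\langle p_j,w\rangle| .
\tag{8}
\]

Put \(x=\rho nw/2\). In this variable, the client update is the unit proximal map of \(-\langle f,x\rangle+\sum_j|\langle p_j,x\rangle|\), provided its output lies in the region above. The noise has standard deviation \(s=\rho\sigma_0/\sqrt2\), and \(p_0/s=\Delta_*/\sigma\).

**Step 2: Reduction to a plane.** Let \(e_0=\mathbf 1/\sqrt P\), and fix a plane perpendicular to \(e_0\) with orthonormal basis \(e_1,e_2\). For planar vectors \(f_g,p_{gj}\) and scalars \(c_{gj}\), use the linear coefficient \(\sqrt n\,e_0+f_g\) and the probe vectors \(p_{gj}-c_{gj}e_0/\sqrt n\). These probes are admissible for large \(n\) if \(\|p_{gj}\|<p_0\). Longer vectors can be split into identical shorter ones.

Subtract \(t\sqrt n\,e_0\) from the round-\(t\) models. The centered update is the proximal map of a convex function that converges locally uniformly to

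\[
-\langle f_g,X\rangle+\sum_j|\langle p_{gj},X\rangle-c_{gj}t|,
\tag{9}
\]

where \(X\) is the planar component. The proximal maps then converge locally uniformly. So, for fixed noise, the centered iterates converge, and their planar components converge to those of ADMM with the round-dependent objectives (9). The uncentered models are \(t\sqrt n\,e_0+O(1)\), which eventually lie in the region of Step 1.

The differing record is an additional probe of client 1, with vector \(p_0e_1\) in \(D\) and \(0\) in \(D'\). Both records have norm at most \(1\). Under \(D\), this probe adds \(p_0|\langle e_1,X\rangle|\) to (9).

It suffices to prove the bound for the planar system. Using (8) on the whole space will then give the last assertion of the theorem, because the two objectives differ by a \(\rho\Delta_*\)-Lipschitz function of \(M\).

**Step 3: Prescribing the active kinks.** Fix angles \(\theta_t\in(-\pi/2,\pi/2)\) and put \(b_t=(\sin\theta_t,\cos\theta_t)\). We build an instance in which client 1's round-\(t\) update is held on a line with normal \(b_t\).

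First omit the noise and the differing record. Call the output of a proximal step minus its input the *force*. If the forces are \(f_g^t\), with mean \(\bar f^t\), then the broadcasts \(Y^t\), duals and local models satisfy

\[
Y^t=Y^{t-1}+\bar f^t,\qquad u_g^t=f_g^t-\bar f^t,\qquad X_g^t=Y^{t-1}-u_g^{t-1}+f_g^t .
\tag{10}
\]

Set \(\psi_1=-e_1\) and \(\psi_{t+1}=\psi_t+b_t+b_{t+1}+2p_t\). Here \(p_t\) has second coordinate \(1\), and its first coordinate is chosen so that \(\langle\psi_{t+1},e_1\rangle=(-1)^{t+1}\). For a large number \(W\), prescribe

\[
f_1^t=3GWe_2+\psi_t,\qquad f_2^t=(-3+\mathbf 1_{t=1})GWe_2,\qquad f_g^t=0\quad(g>2).
\]

By (10), the first coordinate of \(X_1^t\) is \(-1\) for \(t=1\), \(-2+1/G\) for later odd \(t\), and \(2-2/G\) for even \(t\). Its sign is always \((-1)^t\). Up to terms independent of \(W\), the second coordinates of \(X_1^t/t\) and \(X_2^t/t\) are, respectively,

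\[
W\bigl(3G,\ 1,\ \tfrac13,\ \tfrac14,\dots\bigr),\qquad
W\bigl(-2G,\ 1-\tfrac G2,\ \tfrac13,\ \tfrac14,\dots\bigr).
\]

A term \(|\langle p,X\rangle-ct|\) exerts force \(-p\) or \(p\) according to the side of the line \(\langle p,\cdot\rangle=c\) on which \(X/t\) lies. On the line it can exert any intermediate force. We use the following terms.

- Client 2 has one term with normal \(GWe_2/2\), whose line passes through \(-GWe_2\).
- For each \(t\), client 1 has a *pinning term* with normal \(b_t\), whose line passes through \(X_1^t/t\).
- For each \(t<T\), client 1 has a term with normal \(p_t\), whose line passes through the midpoint of \(X_1^t/t\) and \(X_1^{t+1}/(t+1)\).

For large \(W\), client 2 crosses its line only between rounds 1 and 2. Client 1 passes once from the positive to the negative side of each of its lines, and at round \(t\) it lies only on pinning line \(t\). Assign force zero to that pinning term in round \(t\). Successive forces then differ exactly as prescribed, and the linear terms can be chosen to give the prescribed first forces. Thus (10) satisfies every proximal optimality condition.

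Now multiply all normals, linear coefficients and line positions by \(B\), which multiplies the trajectory by \(B\). Restore the noise and the differing record. Consider the affine system that constrains client 1's unperturbed update to pinning line \(t\) and freezes every other sign, including that of the differing record. It deviates from the scaled trajectory by a random vector whose law does not depend on \(B\).

With probability tending to one as \(B\to\infty\), all frozen signs are therefore correct, and each pinning force lies between \(-Bb_t\) and \(Bb_t\). On this event, the affine system coincides with planar ADMM.

**Step 4: What the observer can compute.** Let \(Y^t,u_g^t\) now denote deviations in the affine system, and let \(A_t=I-b_tb_t^\top\). Put \(e^t=(-1)^{t+1}p_0e_1\) under \(D\), and \(e^t=0\) under \(D'\). Then

\[
\begin{aligned}
u_1^t&=(I-A_t)u_1^{t-1}+A_te^t+\xi_1^t+(A_tY^{t-1}-Y^t),\\
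u_g^t&=Y^{t-1}-Y^t+\xi_g^t\qquad(g\ge2).
\end{aligned}
\]

The duals sum to zero, so \(m(Y^t-Y^{t-1})=u_1^t+\Xi^t\), where \(\Xi^t=\sum_{g\ge2}\xi_g^t\). The observer can subtract the part of \(u_1^t\) driven by the broadcasts. It thus obtains \(U^t+\Xi^t\), where

\[
U^t=b_t\langle b_t,U^{t-1}\rangle+A_te^t+\xi_1^t,\qquad U^0=0 .
\]

Choose \(\theta_{T+1}=0\) and \(\theta_{t+1}-\theta_t=(-1)^{t+1}\omega_t\), where \(\pi/2>\omega_1\ge\dots\ge\omega_T>0\). The alternating sum gives \(|\theta_t|\le\omega_t\). With \(R_t=\langle b_{t+1},U^t\rangle\), the observer knows \(Z_t\), where

\[
\begin{aligned}
Z_t&=R_t+\mathcal N(0,ms^2),\\
R_t&=\cos\omega_t\,R_{t-1}+\mathbf 1_D\,p_0\sin\omega_t\cos\theta_t+\mathcal N(0,s^2).
\end{aligned}
\tag{11}
\]

All the displayed noises are independent.

**Step 5: The angles and the test.** Using Appendix A.3, put \(I_t=\int_{t-1}^t1/v\) and \(\cos\omega_t=e^{-I_t/2}\) for \(t\ge2\). Set \(\omega_1=\omega_2\). These angles are nonincreasing. Define

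\[
q=a\sqrt v,\qquad k_t=q(t)-\cos\omega_{t+1}\,q(t+1),\qquad S=\sum_{t=1}^{T-1}k_tZ_t .
\]

Since \(q(T)=0\), summation by parts in (11) shows that \(S\) is Gaussian, with mean zero under \(D'\) and

\[
\mathbb E_DS=p_0\sum_{t=1}^Tq(t)\sin\omega_t\cos\theta_t,\qquad
\operatorname{Var}S=s^2\Bigl(\sum_{t=1}^Tq(t)^2+m\sum_{t=1}^{T-1}k_t^2\Bigr).
\]

The identity \(q'-q/(2v)=-\sqrt v/m\) gives \(0\le k_t\le m^{-1}\int_t^{t+1}\sqrt v\). Also \(|(q^2)'|=|a^2-2av/m|\le1/m\). By (5),

\[
\operatorname{Var}S\le s^2(\Lambda+T/m).
\]

For \(t\ge2\), we have \(\tan^2\omega_t\ge I_t\ge1/v(t)\) and \(\cos^2\omega_t\ge1-1/v(t-1)\). As \(\cos\theta_t\ge\cos\omega_t\), the bounds (6) and the monotonicity of \(a\) yield

\[
\frac{\mathbb E_DS}{p_0}\ge\sum_{t=2}^Ta(t)\Bigl(1-\frac1{v(t-1)}\Bigr)
\ge\Lambda-\frac{(5+3\log T)H+3T}{m}.
\]

Since \(\Lambda\ge TH/(3m)\),

\[
\frac{\mathbb E_DS}{\sqrt{\operatorname{Var}S}}\ge
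\left(1-C\Bigl(\frac{\log T}T+\frac1{\sqrt m}\Bigr)\right)\frac{p_0}s\sqrt\Lambda .
\]

Apply the definition of GDP to the event \(\{S>0\}\), computed from the actual broadcasts. Letting first \(n\to\infty\) and then \(B\to\infty\) proves the theorem. ∎

### A.6 Proof of Theorem 3

**Step 1: Local dynamics.** Put \(z^h=1/w^0\) and \(z^f=(\kappa\lambda^0-1)/w^0\). By (4), \(0<z^h<z^f<1\). Near the starting point, the penalty vanishes, \(\tau_g\) stays zero, and a record \(z\) has loss

\[
(1-wz)_++(1+wz-\kappa\lambda)_+ .
\]

Call its negative gradient in \((w,\lambda)\) its *force*. At the starting point, the force is \((z,0)\) for \(z<z^h\), zero for \(z^h<z<z^f\), and \((-z,\kappa)\) for \(z>z^f\).

The differing record of client 1 is \(z=1\) in \(D\) and \(z=z'\) in \(D'\). Take \(z'=0\) in case (b), and \(z'\) slightly below \(z^h\) in case (a). The two forces differ by \((-1-z',\kappa)\).

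Clients also receive *threshold records*, defined in Step 2. Each client's remaining records consist of \(\lfloor rn/\kappa\rfloor\) copies of some \(z_1>z^f\) and copies of some \(z_2<z^h\). Since \(r\lambda^0<1\), we can fix \(z_1\in(z^f,1)\) with \(rz_1<(\kappa-r)z^h\).

For a number \(V\) chosen below, select \(z_2\) so that the total \(w\)-force, excluding the differing record and before any threshold is crossed, is \(V/(2h)\). This is possible for large \(n\), since \(z_2\to rz_1/(\kappa-r)\). The corresponding \(\lambda\)-force, including the term \(-rn\), is a known constant in \((-\kappa,0]\).

Define \(x_g^t=n(\widetilde w_g^t-w^0)-tV\) and \(l_g^t=n(\widetilde\lambda_g^t-\lambda^0)\). Rescale the broadcast to \(Y^t\) in the same way as \(x_g^t\), and multiply duals and noises by \(n\). With \(\vartheta=\rho h\in(0,1)\),

\[
\begin{aligned}
x_g^t&=(1-\vartheta)x_g^{t-1}+\vartheta(Y^{t-1}-u_g^{t-1})+2hf_g^t+\xi_g^t,\\
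l_g^t&=l_g^{t-1}+\nu e_g^t+\zeta_g^t,\qquad
Y^t=Y^{t-1}+\frac1G\sum_g(2hf_g^t+\xi_g^t).
\end{aligned}
\tag{12}
\]

Here \((f_g^t,e_g^t)\) is the total force minus \((V/(2h),0)\). The noise standard deviations are \(4h/s_M\) and \(\kappa\nu/s_\lambda\).

The homogeneous recursion for the duals is \(u^t=2(1-\vartheta)u^{t-1}-(1-\vartheta)u^{t-2}\). Its roots have modulus below one, so all impulse responses in (12) are \(O(T)\).

Call \(x_g^t\) and \(x_g^t-\kappa l_g^t/z^f\) the two *readings* of client \(g\) at time \(t\). By linearity and Gaussian tail bounds, there is \(Q\le C\Gamma^C\) with the following properties.

- Forces bounded by \(b\) change each reading by at most \(Qb\).
- With probability at least \(1-\delta_0/2\), noise contributes at most \(Q\) to every reading of client 1. It contributes at most \(Q\sqrt G\) to every other reading and to \(GY^T/(2h)\).

We work on this event.

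**Step 2: Recording a reading.** A *slot* consists of a time, a client and one of its two readings. In case (a), use all slots with \(1\le t\le T-1\), and put \(Q_0=Q\sqrt G\). In case (b), use only client 1's two slots at time \(T-1\), and put \(Q_0=Q\). Order the slots by their times \(t_i\), and fix a mesh \(\iota\in(0,1)\).

For slot \(i\) and every \(c\in\iota\{-N_i,\dots,N_i\}\), give its client \(A_i\) copies of the record

\[
z=\frac{1}{w^0+(t_iV+c)/n}\qquad\text{or}\qquad
z=\frac{\kappa\lambda^0-1}{w^0+(t_iV+c)/n},
\]

for the first or second reading, respectively. At time \(t\), these records have crossed their kinks exactly when

\[
(t-t_i)V+x_g^t>c\qquad\text{or}\qquad (t-t_i)V+x_g^t-\kappa l_g^t/z>c .
\]

Crossing changes the force by \((-z,0)\) or \((-z,\kappa)\).

Let \(S_i\) count the threshold records in slots preceding \(i\), and let \(S_i^-\) count those in slots of strictly earlier time. Choose recursively

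\[
N_i=\left\lceil\frac{Q_0+Q(4+2S_i^-)}{\iota}\right\rceil+2,\qquad
A_i=\left\lceil\frac{3(S_i+Q\sqrt G+2T)}{z^h}\right\rceil,
\]

and then put \(V=3\iota\max_iN_i\).

Every threshold record is within \(CTV/n\) of its nominal value \(z^{(i)}\in\{z^h,z^f\}\). Let \(S\) be the total number of threshold records, and take

\[
n\ge CT(1+V)(1+S+V+V/h+Q\sqrt G)/\iota .
\tag{13}
\]

In case (a), this \(C\) also depends on \(z'\). Replacing threshold records by their nominal values then changes the total force in a round, and each crossing condition, by at most \(\iota\).

Induction on \(t\le T-1\) now shows three things. All states stay in the neighborhood used in Step 1. All thresholds of earlier slots are crossed, and none of later slots are. Each current slot's reading lies inside its grid. Thus, if \(k_i\) distinct thresholds of slot \(i\) are crossed at time \(t_i\), then \(\iota(k_i-N_i)\) is within \(3\iota\) of the reading.

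**Step 3: Decoding the final model.** Summing the last equation of (12) gives

\[
-\frac{GY^T}{2h}=\sum_iz^{(i)}A_i\bigl[k_i+(T-1-t_i)(2N_i+1)\bigr]+E,\qquad |E|\le Q\sqrt G+2T .
\]

The second term in each bracket is known. The unknown contribution of the slots preceding \(i\) is at most \(S_i\). By the choice of \(A_i\), rounding recovers every \(k_i\), starting from the last slot. Hence \(M^T\) determines all selected readings to within \(3\iota\).

In case (b), the observer recovers \(l_1^{T-1}\) to within \(C\iota\). No threshold record has yet affected this variable. It is Gaussian, with mean difference \((T-1)\kappa\nu\) and standard deviation \(\sqrt{T-1}\,\kappa\nu/s_\lambda\). The midpoint test has the asserted errors for a mesh with \(1/\iota\le C\Gamma^C\), including when the variance is zero. There are only two slots, both with \(S_i^-=0\). Hence \(V\le C\Gamma^C\) and \(S\le C\sqrt G\,\Gamma^C\), and (13) gives the stated \(n_0\).

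In case (a), the observer approximates all local states through time \(T-1\), and therefore all broadcasts and duals. The counts \(k_i\) also determine the threshold forces to within \(\iota\). Substitution in (12) leaves, for each \(t\le T-1\), the differing record's contribution plus \((\xi_1^t,\zeta_1^t)\), with an error that tends to zero with \(\iota\). These \(T-1\) independent Gaussian observations have squared standardized separation

\[
(T-1)\left[\Bigl(\frac{1+z'}2\Bigr)^2s_M^2+s_\lambda^2\right].
\]

Taking \(z'\) close enough to \(z^h\), and then \(\iota\) small enough, proves case (a). ∎
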